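\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\NS}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Null}{Null}

\title{Learning the first layer of a kernel machine:\\
A sharp oracle inequality and greedy convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layered kernel composes a radial kernel with a matrix. For Mat\'ern kernels of smoothness $\nu$, Wenzel, Marchetti and Perracchione obtained the uniform rate $n^{-\nu/r}$ for $n$ well placed centers, provided that the matrix has rank $r$ and the target is invariant along its null space. We show that this matrix need not be known. On a convex polytope, a matrix that minimizes an explicit loss on $N$ suitably distributed random samples satisfies, up to a constant, the best of the error bounds of all fixed matrices. These bounds are explicit in the singular values and sharp for independent samples, including the logarithm. If the target depends on $r$ unknown directions, with $r$ also unknown, then $n$ greedily selected centers give the uniform error $O(n^{-\nu/r-1/2}+(\log N/N)^{\nu/r})$. No kernel that is fixed in advance can adapt to the unknown directions.
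\end{abstract}

\section{Introduction}

The accuracy of a kernel model depends on its centers and on the metric in which the kernel measures distances. Learning this metric is an old idea \cite{PG}. Wenzel, Marchetti and Perracchione \cite{WMP} interpreted the resulting kernels $\kappa(Ax,Ay)$, $A\in\R^{d\times d}$, as two-layered kernels and combined them with a greedy selection of centers. Their method, the 2L-VKOGA, first optimizes $A$ on $N$ training points and then selects $n$ of these points as centers.

Their convergence analysis treats a prescribed matrix. For a Mat\'ern kernel with native space $H^\tau$ and $\nu=\tau-d/2$, an invertible matrix gives the uniform rate $n^{-\nu/d}$ \cite[Theorem 3.2]{WMP}. Their main result \cite[Theorem 3.3]{WMP} is the faster rate
\begin{equation}\label{eq:old}
\|f-s\|_{L_\infty(\Omega)}\le Cn^{-\nu/r}
\end{equation}
for the interpolant $s$. It requires that $A$ has rank $r<d$, that $f\in H^\tau(\Omega)$ is invariant along $\Null(A)$, and that the images of the centers fill $A\Omega$ evenly. Thus both the kernel and the centers are built from the invariant subspace of $f$. A learned matrix is in general neither exactly singular nor exactly aligned, and then \eqref{eq:old} does not apply. Small nonzero singular values and the rate of the $f$-greedy selection are left open in \cite{WMP}.

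Much is known when the kernel is fixed. The $f$-greedy selection gains a factor $n^{-1/2}$, first proved up to a logarithm in \cite{WSH} and then without it in \cite{SWH}; see \cite{HSWW} for generalized interpolation. The constants there depend on the kernel. Preasymptotic bounds for product kernels with known length scales are given in \cite{ALT}. Worst-case bounds for random points in one fixed native space follow from matrix concentration \cite{Bach,KU,PU}.

For unknown directions, the closest result is that of Huang, Labarri\`ere, De Vito, Poggio and Rosasco \cite{HLDPR}. They minimize a regularized least squares risk over the same kind of kernels and choose the rank by validation. Their bounds allow noise, concern the $L_2$ error, and decay more slowly than $N^{-1/2}$. Recovery from exact values is studied in \cite{CDDKP,FSV}, with specially designed queries and with sign or nondegeneracy assumptions. Without such assumptions the boundary matters. On a ball the one-dimensional rate is in general unattainable for ridge functions \cite{MUV}, and on the cube there is a curse of dimensionality as $d\to\infty$ \cite{DM}. Here $d$ is fixed.

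Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $A$. Our estimates are expressed through
\begin{equation}\label{eq:h}
h_m(A):=\max_{1\le j\le d}\Big(\frac{\sigma_1\cdots\sigma_j}{m}\Big)^{1/j},\qquad m\ge1,
\end{equation}
which acts as the fill distance of $m$ well placed points in $A\Omega$. Write $\|f\|_A$ for the native space norm of the two-layered kernel. Let $\Omega$ be a convex polytope, and draw the training points from one fixed distribution that is graded towards the boundary. We prove the following.
\begin{enumerate}
\item With high probability, and for all $f$ at once, the interpolant with the learned matrix has uniform error at most
\[
C\inf_{\sigma_1(A)\ge1}h_{N/\log N}(A)^\nu\,\|f\|_A
\]
(Theorem \ref{th:interp}). For $\sigma_1(A)=1$, no method based on independent samples has a better worst-case order, even if it is told $A$ (Theorem \ref{th:lower}).
\item Learning followed by $n$ steps of $f$-greedy on the training set has uniform error at most
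\[
C\inf_{\sigma_1(A)\ge1}\big(n^{-1/2}h_n(A)^\nu+h_{N/\log N}(A)^\nu\big)\|f\|_A
\]
(Theorem \ref{th:greedy}). For the targets of \eqref{eq:old} and large $N$ this gives $n^{-\nu/r-1/2}$, with no knowledge of the subspace or of $r$ (Corollary \ref{cor:main}).
\end{enumerate}
The difficulty is that the target and the interpolant belong to different native spaces. Their difference can depend on $2r$ directions, while the samples only resolve $r$. The main new step is a pointwise inequality for such differences that holds up to the boundary and uniformly in both matrices. Our loss is not the cross validation loss of \cite{WMP}, and we do not analyze an algorithm for minimizing it.

Section \ref{sec:back} collects the results we use. Section \ref{sec:main} introduces the loss and proves the upper bounds. Section \ref{sec:sharp} treats lower bounds and other domains, and Section \ref{sec:concl} concludes.

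\section{Background information}\label{sec:back}

Throughout, $\Omega\subset\R^d$ is bounded with nonempty interior, $\Ball$ is the closed unit ball, and $\|\cdot\|_\infty$ is the supremum norm on $\Omega$. We fix $\tau>d/2$ and put $\nu=\tau-d/2$ and $k=\lfloor\tau\rfloor+1$. The polynomials of degree less than $k$ are denoted by $\Pi$, and $\Delta_v^k$ is the $k$-th forward difference with step $v$. Unless stated otherwise, constants depend only on $d$, $\tau$, $\Omega$ and the constant $c_0$ of the sampling distribution. They never depend on a matrix.

\subsection{Kernel approximation}

Up to a constant factor, the two-layered Mat\'ern kernel is
\[
\kappa_A(x,y)=\Phi(A(x-y)),\qquad
\Phi(z)=\int_{\R^d}e^{\ii\omega\cdot z}(1+|\omega|^2)^{-\tau}\,d\omega .
\]
Its native space $\NS_A$ on $\Omega$ consists of the real functions
\begin{equation}\label{eq:native}
f(x)=\int_{\R^d}b(\omega)e^{\ii\omega\cdot Ax}(1+|\omega|^2)^{-\tau/2}\,d\omega,\qquad b\in L_2(\R^d),
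\end{equation}
that is, of the functions $G(Ax)$ with $G\in H^\tau(\R^d)$. The norm $\|f\|_A$ is the minimum of $\|b\|_{L_2}$. The minimizing $b$ depends linearly on $f$ and satisfies $b(-\omega)=\overline{b(\omega)}$. We set $\|f\|_A=\infty$ for $f\notin\NS_A$.

For finite $X\subset\Omega$, let $s_{A,X}$ be the element of $\NS_A$ of least norm that agrees with $f$ on $X$. It exists if and only if points of $X$ with the same image under $A$ carry the same value. Its norm is computed from the kernel matrix $K$ and the data vector $\mathbf f$ as $\|s_{A,X}\|_A^2=\mathbf f^{\top}K^{+}\mathbf f$. If it does not exist we set $\|s_{A,X}\|_A=\infty$. In all cases
\begin{equation}\label{eq:minnorm}
\|s_{A,X}\|_A\le\|f\|_A .
\end{equation}

\subsection{Greedy kernel methods}

The $f$-greedy algorithm on $X$ starts from $Z_0=\emptyset$. It forms the residual $r_i=f-s_{A,Z_i}$, picks a maximizer $z_{i+1}\in X$ of $|r_i|$, and sets $Z_{i+1}=Z_i\cup\{z_{i+1}\}$. It stops if $r_i$ vanishes on $X$. Let $P_i(x)$ be the distance in $\NS_A$ of $\kappa_A(\cdot,x)$ from the span of $\kappa_A(\cdot,z)$, $z\in Z_i$. If $f\in\NS_A$, then $\|r_i\|_A\le\|f\|_A$. If moreover $n$ centers are selected, Gram--Schmidt orthogonalization gives (see \cite{WSH})
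\begin{equation}\label{eq:newton}
\sum_{i=0}^{n-1}\frac{r_i(z_{i+1})^2}{P_i(z_{i+1})^2}\le\|f\|_A^2,\qquad
\prod_{i=0}^{n-1}P_i(z_{i+1})^2=\det\big(\kappa_A(z_i,z_j)\big)_{i,j=1}^n .
\end{equation}

\subsection{Random points}

We use two probabilistic results. The first is \cite[Lemma 1]{Oli}. If $\xi_1,\dots,\xi_N$ are independent copies of a random vector $\xi$ in a separable Hilbert space, with $\|\xi\|^2\le\Lambda$ and $\|\mathbb E\,\xi\otimes\xi\|\le1$, then
\begin{equation}\label{eq:oliveira}
\mathbb P\Big(\Big\|\frac1N\sum_{i=1}^N\xi_i\otimes\xi_i-\mathbb E\,\xi\otimes\xi\Big\|>\frac12\Big)\le4N^2e^{-N/(80\Lambda)} .
\end{equation}
The lemma is stated in finite dimension. The bound is free of the dimension, so the general case follows by projecting onto an increasing sequence of subspaces.

The second is the $\varepsilon$-net theorem \cite{HW,BEHW}. Consider a family of sets, each defined by at most three polynomial inequalities of bounded degree. It has finite Vapnik--Chervonenkis dimension $v$. If $N\ge\max\{v,8/\varepsilon\}$, then $N$ independent points with law $\mu$ meet every member of measure at least $\varepsilon$, except with probability at most
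\begin{equation}\label{eq:epsnet}
2(2eN/v)^v\,2^{-\varepsilon N/2}.
\end{equation}

\section{The 2L-VKOGA with a learned first layer}\label{sec:main}

In this section $\Omega$ is a closed convex polytope. After a translation, $\rho\Ball\subset\Omega\subset R\Ball$ with $\rho>0$ and $R\ge1$. Write $\Omega=\{y:\beta_a(y)\ge0\text{ for all }a\}$, where $\beta_a(y)=1-a\cdot y$ and $a$ runs through a finite set of nonzero vectors.

\subsection{Choice of the training points}

For $y\in\Omega$ let $\delta(y)$ be the distance to $\partial\Omega$. The Macbeath region \cite{Mac}
\[
Q(y):=(\Omega-y)\cap(y-\Omega)=\{v:|a\cdot v|\le\beta_a(y)\text{ for all }a\}
\]
is contained in $R\Ball$ and has inradius $\delta(y)$. We assume that $X_N=\{x_1,\dots,x_N\}$ consists of independent points with a common law $\mu$ on $\Omega$ such that, for some $c_0>0$,
\begin{equation}\label{eq:mu}
d\mu(y)\ge c_0\,w(y)\,dy,\qquad w(y):=\frac{\delta(y)}{\vol Q(y)} .
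\end{equation}

\begin{lemma}
The function $w$ is integrable, so such laws exist. On $[0,1]^d$ one may take independent $\mathrm{Beta}(1/d,1/d)$ coordinates.
\end{lemma}

\begin{proof}
For an interior point $y$ choose a set $I$ of $d$ vectors $a$ that maximizes $|\det(a/\beta_a(y))_{a\in I}|$. By Cramer's rule, every $a/\beta_a(y)$ is a combination of the chosen ones with coefficients in $[-1,1]$. Hence $Q(y)$ contains $\{v:|a\cdot v|\le\beta_a(y)/d,\ a\in I\}$, and $\vol Q(y)\ge c\prod_{a\in I}\beta_a(y)$. Since $\delta\le C\beta_a$ for each $a$, we get
\[
w\le C\sum_I\prod_{a\in I}\beta_a^{1/d-1},
\]
where the sum is over the linearly independent sets $I$ of size $d$. Each term is integrable, as one sees by taking the $\beta_a$, $a\in I$, as coordinates. On the cube, $Q(y)$ is a box with half sides $\min\{y_j,1-y_j\}$, so $w(y)\le\prod_j(y_j(1-y_j))^{1/d-1}$.
\end{proof}

\subsection{Loss function for optimization}

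Let $\cA=\{A\in\R^{d\times d}:\sigma_1(A)\ge1\}$. This normalization excludes the flat limit and leaves the rank and the directions free. Put
\[
E_\infty(A):=h_{N/\log N}(A)^\nu,\qquad E_n(A):=n^{-1/2}h_n(A)^\nu+E_\infty(A)\quad(n\in\mathbb N).
\]
For a budget of $n$ centers, where $n=\infty$ stands for full interpolation, the loss is
\begin{equation}\label{eq:loss}
\ell_n(B):=E_n(B)\,\|s_{B,X_N}\|_B .
\end{equation}
It is computed from the data and involves no unknown constant. We call $B\in\cA$ a \emph{$\gamma$-minimizer} of $\ell_n$ if $\ell_n(B)\le\gamma\inf_{\cA}\ell_n$, where $\gamma\ge1$. Such matrices exist for every $\gamma>1$. Indeed, $h_m(B)\ge1/m$ and $|f(x_i)|\le\Phi(0)^{1/2}\|s_{B,X_N}\|_B$, so the infimum is positive unless all data vanish, in which case $\ell_n=0$. By \eqref{eq:minnorm}, a $\gamma$-minimizer satisfies
\begin{equation}\label{eq:compare}
\ell_n(B)\le\gamma\inf_{A\in\cA}E_n(A)\|f\|_A .
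\end{equation}

\subsection{Theoretical analysis}

We first describe one native space at a given resolution. We then compare two native spaces, and finally derive the convergence rates.

\subsubsection{Analysis of the first layer}

For a matrix $M$ define
\[
D(M):=\prod_{j=1}^d\max\{1,\sigma_j(M)\},\qquad T(M):=\{v:|v|\le1,\ |Mv|\le1\}.
\]
The set $T(M)$ contains a box with half sides $d^{-1/2}/\max\{1,\sigma_j(M)\}$ along the right singular vectors. So $\vol T(M)\ge c/D(M)$, and $\Omega$ is covered by at most $CD(M)$ translates of $T(M)$. Since $D(A/h)=\max_{0\le j\le d}\sigma_1\cdots\sigma_jh^{-j}$, the definition \eqref{eq:h} gives, for $A\ne0$ and $1\le m\le m'$,
\begin{equation}\label{eq:hprop}
D\big(A/h_m(A)\big)=m,\qquad h_{m'}(A)\le h_m(A)\le\frac{m'}m\,h_{m'}(A).
\end{equation}
For $y\in\R^d$ define the function
\[
\Psi(y)(\eta):=|\eta|^{-\tau}\Big(e^{\ii\eta\cdot y}-\mathbf 1_{|\eta|\le1}\sum_{j<k}\frac{(\ii\eta\cdot y)^j}{j!}\Big).
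\]
We write $\|\cdot\|$ for the norm of $L_2(\R^d)$ and $\langle\varphi,\psi\rangle=\int\varphi\psi$. Let $\alpha=\min\{\nu,1\}/2$.

\begin{lemma}\label{lem:rep}
For all $y,y',v\in\R^d$,
\begin{gather}
\|\Psi(y)\|\le C(1+|y|)^k,\qquad \|\Delta_v^k\Psi(y)\|\le C|v|^\nu,\label{eq:psi1}\\
\|\Psi(y)-\Psi(y')\|\le C(1+|y|+|y'|)^k|y-y'|^\alpha.\label{eq:psi2}
\end{gather}
Given $A$, $h>0$ and $x_0\in\R^d$, every $f\in\NS_A$ can be written on $\Omega$ as
\begin{equation}\label{eq:rep}
f(x)=p_f(x)+\big\langle\varphi_f,\Psi(A(x-x_0)/h)\big\rangle,\qquad\|\varphi_f\|\le h^\nu\|f\|_A,
\end{equation}
where $p_f\in\Pi$ is real and $p_f,\varphi_f$ depend linearly on $f$. In particular,
\begin{equation}\label{eq:whitney}
|f-p_f|\le Ch^\nu\|f\|_A\quad\text{on }\Omega\cap(x_0+T(A/h)).
\end{equation}
\end{lemma}

\begin{proof}
For $|\eta|\le1$, the bracket in the definition of $\Psi$ is bounded by $|\eta|^k|y|^k$, and its gradient in $y$ by $|\eta|^k|y|^{k-1}$. For $|\eta|>1$ it has modulus one, and its increment is at most $2|\eta|^\alpha|y-y'|^\alpha$. As $k>\tau$ and $\alpha<\nu$, integration gives the first bound in \eqref{eq:psi1} and also \eqref{eq:psi2}. Next,
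\[
\|\Delta_v^k\Psi(y)\|^2=\int|e^{\ii\eta\cdot v}-1|^{2k}|\eta|^{-2\tau}d\eta=C|v|^{2\nu}
\]
by rotation and scaling.

Take the minimizing $b$ in \eqref{eq:native} and substitute $\omega=\eta/h$. Then
\[
f(x)=\int\varphi_f(\eta)|\eta|^{-\tau}e^{\ii\eta\cdot A(x-x_0)/h}d\eta,\qquad
\varphi_f(\eta)=\frac{b(\eta/h)\,e^{\ii\eta\cdot Ax_0/h}\,|\eta|^\tau}{h^{d}(1+|\eta/h|^2)^{\tau/2}} .
\]
We have $|\varphi_f(\eta)|\le h^{\tau-d}|b(\eta/h)|$, hence $\|\varphi_f\|\le h^\nu\|b\|$. The function $\varphi_f|\eta|^{-\tau}$ is integrable on $|\eta|\le1$. So the Taylor terms integrate to a polynomial $p_f\in\Pi$, which is real by the symmetry of $b$. Finally, \eqref{eq:whitney} follows from \eqref{eq:psi1} and \eqref{eq:rep}.
\end{proof}

\subsubsection{Comparison of two first layers}

By Lemma \ref{lem:rep}, the difference of two functions from different native spaces has the form
\begin{equation}\label{eq:u}
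u(x)=p(x)+\langle\varphi_1,\Psi(M_1x)\rangle+\langle\varphi_2,\Psi(M_2x)\rangle,\qquad p\in\Pi,\ \varphi_l\in L_2(\R^d).
\end{equation}
We allow complex $p$ and $\varphi_l$ here and put $\|\varphi\|^2=\|\varphi_1\|^2+\|\varphi_2\|^2$. We say that $u$ has \emph{level $m$} if $D(M_1),D(M_2)\le m$.

It is classical that a product of differences annihilates a sum of ridge functions; see \cite{Pin}. In our setting, \eqref{eq:psi1} bounds $\Delta_{v_1}^k\Delta_{v_2}^ku(x)$. Solving for $u(x)$ gives
\begin{equation}\label{eq:diff}
|u(x)|\le C\sum_{(i,j)\in J}|u(x+iv_1+jv_2)|+C\max_{l=1,2}|M_lv_l|^\nu\,\|\varphi\|,
\end{equation}
where $J=\{0,\dots,k\}^2\setminus\{(0,0)\}$. We want to average over $v_l\in T(M_l)$. Near the boundary, only a tiny part of $x+T(M_l)$ may lie in $\Omega$. The next lemma shows that the weight $w$ makes up for this, also for the mixed steps.

\begin{lemma}\label{lem:geo}
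Let $x\in\Omega$ and let $T_1,T_2\subset\Ball$ be convex bodies that are symmetric about the origin. There are random vectors $V_l\in k^{-1}T_l$ such that, for each $(i,j)\in J$, the point $x+iV_1+jV_2$ lies in $\Omega$ and has a Lebesgue density bounded by $Cw/\min_l\vol T_l$.
\end{lemma}

\begin{proof}
\emph{Choice of the depth.} Let $\psi_l(t)$ be the inradius of the symmetric body $Q((1-t)x)+T_l$. The $\beta_a$ are affine, so $\psi_l$ is concave on $[0,1]$ and hence continuous on $(0,1)$. It is at least the inradius of $T_l$ and at most $2R$. Therefore there is $t_l\in(0,1/2]$ with
\[
\psi_l(t_l)=4Rt_l .
\]
Put $y_l=(1-t_l)x$ and $Q_l=Q(y_l)$. By convexity, $\delta(y_l)\ge\rho t_l$. A symmetric convex body lies in a slab whose half width is its inradius. Since also $Q_l+T_l\subset2R\Ball$, we obtain $\vol(Q_l+T_l)\le Ct_l\le C\delta(y_l)$. The difference of two points of $Q_l\cap(z-T_l)$ lies in $2(Q_l\cap T_l)$, which gives the standard estimate
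\[
\vol Q_l\,\vol T_l=\int_{Q_l+T_l}\vol\big(Q_l\cap(z-T_l)\big)\,dz\le2^d\vol(Q_l+T_l)\vol(Q_l\cap T_l).
\]
Hence
\begin{equation}\label{eq:vol}
\frac1{\vol(Q_l\cap T_l)}\le\frac{C\,w(y_l)}{\vol T_l}.
\end{equation}

\emph{Choice of the steps.} As $|4t_lx|\le\psi_l(t_l)$, we can write $-4t_lx=q_l+v_l$ with $q_l\in Q_l$ and $v_l\in T_l$. Let $W_1,W_2$ be independent, with $W_l$ uniform on $Q_l\cap T_l$. Set
\[
U_l=(v_l+W_l)/4\in T_l,\qquad V_l=U_l/(2k).
\]
Then $x+U_l=y_l+(W_l-q_l)/4\in y_l+\frac12Q_l$, so for all $a$
\begin{equation}\label{eq:slack1}
\tfrac12\beta_a(y_l)\le\beta_a(x+U_l)\le\tfrac32\beta_a(y_l).
\end{equation}
Moreover $\beta_a((1-t)x)=(1-t)\beta_a(x)+t$, and therefore
\begin{equation}\label{eq:slack2}
\beta_a((1-t')x)\le2\beta_a((1-t)x)\qquad(0\le t'\le t\le1/2).
\end{equation}

\emph{The mixed steps.} The point $Y=x+iV_1+jV_2$ is the convex combination of $x$, $x+U_1$ and $x+U_2$ with weights $1-\frac{i+j}{2k}$, $\frac i{2k}$ and $\frac j{2k}$. Among the indices $l\in\{1,2\}$ with nonzero weight, take one with the largest $t_l$. By \eqref{eq:slack1} and \eqref{eq:slack2},
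\[
\frac1{4k}\beta_a(y_l)\le\beta_a(Y)\le3\beta_a(y_l)\qquad\text{for all }a .
\]
Thus $Y\in\Omega$ and $\frac1{4k}Q_l\subset Q(Y)\subset3Q_l$, whence $w(y_l)\le4k\,3^dw(Y)$. Conditionally on the other random vector, $Y$ is uniform on a translate of $Q_l\cap T_l$ scaled by a factor of at least $1/(8k)$. Its density is therefore at most $(8k)^d/\vol(Q_l\cap T_l)$, and \eqref{eq:vol} completes the proof.
\end{proof}

\begin{lemma}\label{lem:point}
For every $m\ge1$ and every $u$ of level $m$,
\[
\|u\|_\infty^2\le C\big(m\|u\|_{L_2(\mu)}^2+\|\varphi\|^2\big).
\]
\end{lemma}

\begin{proof}
Fix $x\in\Omega$ and apply Lemma \ref{lem:geo} with $T_l=T(M_l)$. Then $|M_lV_l|\le1$. By \eqref{eq:mu} and $\vol T_l\ge c/m$, the law of each point $x+iV_1+jV_2$, $(i,j)\in J$, is at most $Cm\mu$. Insert $v_l=V_l$ in \eqref{eq:diff}, square, and take expectations.
\end{proof}

The factor is $m$, although the two resolutions together can divide $\Omega$ into about $m^2$ cells. We now pass from $\mu$ to the samples. For one pair of matrices this is the concentration argument of \cite{Bach,KU,PU}, and a net makes it uniform. We include a weight $\varrho$ for use in Subsection \ref{sub:domains}. In the present section $\varrho=1$.

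\begin{lemma}\label{lem:disc}
Let $\Omega$ be a polytope or a bounded open set, and let $\varrho:\Omega\to[0,1]$ be continuous and such that $\|\varrho p\|_{L_2(\mu)}$ is a norm on $\Pi$. Suppose that for all $m\ge1$ and all $u$ of level $m$,
\begin{equation}\label{eq:hyp}
\|\varrho u\|_\infty^2\le C_1\big(m\|\varrho u\|_{L_2(\mu)}^2+\|\varphi\|^2\big).
\end{equation}
Then there are $c_1\in(0,1]$ and $N_0$ with the following property. For $N\ge N_0$ and $m=c_1N/\log N$, with probability at least $1-N^{-3}$, every $u$ of level $m$ that vanishes on $X_N$ satisfies
\[
\|\varrho u\|_\infty+\sqrt m\,\|\varrho u\|_{L_2(\mu)}\le C\|\varphi\|.
\]
\end{lemma}

\begin{proof}
First fix $M_1,M_2$ with $D(M_l)\le m$. On the triples $(p,\varphi_1,\varphi_2)$, the expression $m\|\varrho u\|_{L_2(\mu)}^2+\|\varphi\|^2$ is the square of a Hilbert norm that is equivalent to the product norm. Let $\xi_x$ represent the functional $\sqrt m\varrho(x)u(x)$. By \eqref{eq:hyp}, $\|\xi_x\|^2\le C_1m$. By the definition of the norm, $\int\xi_x\otimes\xi_x\,d\mu(x)$ has norm at most one. So \eqref{eq:oliveira} shows that, except with probability $4N^2N^{-1/(80C_1c_1)}$, all triples satisfy
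\begin{equation}\label{eq:disc}
m\|\varrho u\|_{L_2(\mu)}^2\le\frac{2m}N\sum_{i=1}^N|\varrho(x_i)u(x_i)|^2+\|\varphi\|^2 .
\end{equation}

Let $q=(k+1)/\alpha$. A matrix with $D(M)\le m$ has spectral norm at most $m\le N$. So the set of these matrices contains an $N^{-q}$-net with at most $(3N^{q+1})^{d^2}$ elements. If $c_1$ is small enough, then with probability at least $1-N^{-3}$ the bound \eqref{eq:disc} holds for all pairs from this net. We take $N_0$ so large that $m\ge1$.

Now let $u$ have level $m$ and vanish on $X_N$. Replace $M_1,M_2$ by nearest elements of the net, keep the triple, and call the resulting function $\tilde u$. By \eqref{eq:psi2},
\[
\|u-\tilde u\|_\infty\le CN^{k-q\alpha}\|\varphi\|=C\|\varphi\|/N .
\]
In particular $|\tilde u|\le C\|\varphi\|/N$ on $X_N$. Hence \eqref{eq:disc} gives $m\|\varrho\tilde u\|_{L_2(\mu)}^2\le C\|\varphi\|^2$, and the same follows for $u$. The uniform bound then follows from \eqref{eq:hyp}.
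\end{proof}

\subsubsection{Convergence analysis}

The first theorem concerns interpolation on the whole training set. Its estimate \eqref{eq:apost} holds for every matrix $B$, however it was obtained from the data.

\begin{theorem}\label{th:interp}
Let $\Omega$ be a convex polytope, let $\mu$ satisfy \eqref{eq:mu}, and let $N\ge N_0$. With probability at least $1-N^{-3}$ the following holds for all $f:\Omega\to\R$ at once. For all nonzero matrices $A,B$ with $f\in\NS_A$ and $\ell_\infty(B)<\infty$,
\begin{equation}\label{eq:apost}
\|f-s_{B,X_N}\|_\infty+\sqrt{\tfrac N{\log N}}\,\|f-s_{B,X_N}\|_{L_2(\mu)}
\le C\big(E_\infty(A)\|f\|_A+\ell_\infty(B)\big).
\end{equation}
If $B$ is a $\gamma$-minimizer of $\ell_\infty$, the left-hand side is at most
\[
C\gamma\inf_{A\in\cA}h_{N/\log N}(A)^\nu\,\|f\|_A .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:point}, Lemma \ref{lem:disc} applies with $\varrho=1$. We work on its event and put $m=c_1N/\log N$. Apply \eqref{eq:rep} with $x_0=0$ to $f$ with $h=h_m(A)$, and to $s_{B,X_N}$ with $h=h_m(B)$. By \eqref{eq:hprop}, the function $u=f-s_{B,X_N}$ has level $m$, and
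\[
\|\varphi\|\le h_m(A)^\nu\|f\|_A+h_m(B)^\nu\|s_{B,X_N}\|_B
\le c_1^{-\nu}\big(E_\infty(A)\|f\|_A+\ell_\infty(B)\big).
\]
Since $u$ vanishes on $X_N$, we obtain \eqref{eq:apost}. The last claim follows from \eqref{eq:compare}.
\end{proof}

The bound describes the preasymptotic regime. If $A$ has $r$ singular values equal to $1$ and the others equal to $\epsilon\in(0,1)$, then
\[
h_m(A)=\begin{cases}m^{-1/r},&m\le\epsilon^{-r},\\ \epsilon^{1-r/d}\,m^{-1/d},&m\ge\epsilon^{-r}.\end{cases}
\]
So the bound on the unit ball of $\NS_A$ first decays at the $r$-dimensional rate. It then continues at the $d$-dimensional rate with a small prefactor.

For the greedy stage we need the rate of \cite{WSH,SWH} with a constant that is uniform in the matrix. We keep their use of geometric means, and estimate the determinant in \eqref{eq:newton} through its eigenvalues.

\begin{lemma}\label{lem:greedy}
Let $B\in\cA$, $g\in\NS_B$ and $n\in\mathbb N$. The residuals of $f$-greedy for $g$ on any finite set $X\subset\Omega$ satisfy
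\[
\min_{0\le i<n}\max_X|r_i|\le Cn^{-1/2}h_n(B)^\nu\|g\|_B .
\]
\end{lemma}

\begin{proof}
We may assume that $n$ centers are selected, since otherwise the left-hand side is zero. Let $K$ be their kernel matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. By \eqref{eq:newton} and the inequality of arithmetic and geometric means, the left-hand side is at most $n^{-1/2}(\det K)^{1/(2n)}\|g\|_B$. Since $\prod_{j\le n}(n/j)\le e^n$, it suffices to prove
\begin{equation}\label{eq:eig}
\lambda_j\le C(n/j)^{1+2\nu}h_n(B)^{2\nu},\qquad1\le j\le n .
\end{equation}

For $m\ge1$, cover $\Omega$ by at most $Cm$ translates of $T(B/h_m(B))$. As $x$ runs through the part of $\Omega$ in one translate, the bounded functionals $f\mapsto p_f(x)$ of Lemma \ref{lem:rep} span a space of dimension at most $\dim\Pi$. Take the span of all their Riesz representers. By \eqref{eq:whitney}, this is a subspace of $\NS_B$ of dimension at most $C_2m$, with $C_2\ge1$, from which every $\kappa_B(\cdot,x)$ has distance at most $Ch_m(B)^\nu$. Orthogonal projection onto it splits $K=K'+K''$ into Gram matrices with
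\[
\operatorname{rank}K'\le C_2m,\qquad\operatorname{tr}K''\le Cnh_m(B)^{2\nu}.
\]
For $j\ge2C_2$ take $m=j/(2C_2)$. Weyl's inequality gives $\lambda_j\le2\operatorname{tr}K''/j$, and \eqref{eq:eig} follows from \eqref{eq:hprop}. For $j<2C_2$ it follows from $\lambda_j\le n\Phi(0)$ and $h_n(B)\ge1/n$.
\end{proof}

Given $B$, run $f$-greedy with $\kappa_B$ on the training data. Let $\hat s_n$ be an iterate with the smallest maximal training residual among those with at most $n$ centers.

\begin{theorem}\label{th:greedy}
Let $\Omega$ be a convex polytope, let $\mu$ satisfy \eqref{eq:mu}, and let $N\ge N_0$. With probability at least $1-2N^{-3}$, for all $f:\Omega\to\R$, all $n\in\mathbb N$ and all $\gamma$-minimizers $B$ of $\ell_n$,
\[
\|f-\hat s_n\|_\infty\le C\gamma\inf_{A\in\cA}\big(n^{-1/2}h_n(A)^\nu+h_{N/\log N}(A)^\nu\big)\|f\|_A .
\]
\end{theorem}

\begin{proof}
Let $m=c_2N/\log N$ with $c_2\in(0,1]$ to be chosen, and enlarge $N_0$ so that $m\ge1$. For $x\in\Omega$, a matrix $M$ with $D(M)\le m$ and a real $p\in\Pi$, consider
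\[
S=\{y\in x+T(M):|p(y)|\ge2^{-k}|p(x)|\}.
\]
Take $V_1$ from Lemma \ref{lem:geo} with $T_1=T_2=T(M)$. Since $\Delta_{V_1}^kp(x)=0$, at least one of the points $x+iV_1$, $1\le i\le k$, lies in $S$. Each of them has law at most $Cm\mu$, so $\mu(S)\ge c/m$. The sets $S$ are defined by three polynomial inequalities of degree at most $2k$. By \eqref{eq:epsnet}, if $c_2$ is small and $N_0$ is large, then $X_N$ meets all of them with probability at least $1-N^{-3}$.

On this event let $g\in\NS_B$ and $x\in\Omega$. Use \eqref{eq:whitney} with $x_0=x$ and $h=h_m(B)$, both at $x$ and at a training point of the set $S$ that belongs to $M=B/h$ and $p=p_g$. Together with \eqref{eq:hprop} this gives
\[
\|g\|_\infty\le2^k\max_{X_N}|g|+CE_\infty(B)\|g\|_B .
\]
We apply this to $g=s_{B,X_N}-\hat s_n$. The functions $f$ and $s_{B,X_N}$ have the same training data, so $g$ is a greedy residual of $s_{B,X_N}$. Hence $\|g\|_B\le\|s_{B,X_N}\|_B$, and Lemma \ref{lem:greedy} bounds $\max_{X_N}|g|$. Thus $\|s_{B,X_N}-\hat s_n\|_\infty\le C\ell_n(B)$. If the event of Theorem \ref{th:interp} also occurs, then \eqref{eq:apost} and $E_\infty\le E_n$ yield
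\[
\|f-\hat s_n\|_\infty\le C\big(E_n(A)\|f\|_A+\ell_n(B)\big)
\]
for every $A\in\cA$. Now use \eqref{eq:compare}.
\end{proof}

It remains to check that the targets of \eqref{eq:old} are covered. The following inclusion is used without proof in \cite{WMP}. It can fail on nonconvex domains, as Subsection \ref{sub:domains} shows.

\begin{lemma}\label{lem:inv}
Let $A\ne0$ and $F\in H^\tau(\R^d)$. Suppose that $f=F|_\Omega$ satisfies $f(x)=f(x')$ whenever $x,x'\in\Omega$ and $x-x'\in\Null(A)$. Then $f\in\NS_A$.
\end{lemma}

\begin{proof}
Let $r$ be the rank of $A$. The case $r=d$ is clear. Otherwise choose orthogonal coordinates $x=(y,z)\in\R^r\times\R^{d-r}$ with $\Null(A)=\{y=0\}$, so that $f(x)=g(y)$. Let $\Omega'$ be the projection of the interior of $\Omega$ to $\R^r$, which is a bounded convex domain. Put $\tau'=\tau-(d-r)/2$. By the extension and trace theorems it suffices to show $g\in H^{\tau'}(\Omega')$.

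Let $o(x,t)=\inf_{p\in\Pi}\sup_{x+t\Ball}|F-p|$. Since $\tau>d/2$ and $k>\tau$, the characterization of $H^\tau=B^\tau_{2,2}$ by oscillations \cite[Theorem 3.5.1]{Tri} gives
\begin{equation}\label{eq:osc}
\int_0^1t^{-2\tau}\|o(\cdot,t)\|^2\,\frac{dt}t<\infty .
\end{equation}
Take a smooth $\chi$ supported in $\rho\Ball$ with integral one. For $0<t\le t_0:=1/(4kR)$ put
\[
F_t(x)=\sum_{i=1}^k(-1)^{i+1}\binom ki\int F\big(x+it(v-x)\big)\chi(v)\,dv .
\]
For $x\in\Omega$ all arguments lie in $\Omega$, so there $F_t(x)=g_t(y)$ depends only on $y$. The map $F\mapsto F_t$ reproduces $\Pi$. After the substitution $v'=x+it(v-x)$, derivatives in $x$ fall on $\chi$, and each costs a factor $C/t$. Subtracting a polynomial from $F$, we get for interior points $x=(y,z)$
\[
|g(y)-g_t(y)|+t^k|\nabla^kg_t(y)|\le C\,o(x,2kRt).
\]
Also $o(x,2kRt)\le o((y,z'),4kRt)$ for $|z'-z|\le t$. Square, average over these $z'$, and integrate over $y\in\Omega'$. Since $|g_t|\le C\|f\|_\infty$, this gives
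\[
\|g-g_t\|_{L_2(\Omega')}^2+t^{2k}\|g_t\|_{H^k(\Omega')}^2\le Ct^{r-d}\|o(\cdot,4kRt)\|^2+Ct^{2k}\|f\|_\infty^2 .
\]
By \eqref{eq:osc}, the right-hand side is integrable against $t^{-2\tau'}dt/t$ on $(0,t_0)$. So $g$ lies in the real interpolation space $(L_2(\Omega'),H^k(\Omega'))_{\tau'/k,2}$, which equals $H^{\tau'}(\Omega')$ on a Lipschitz domain.
\end{proof}

\begin{corollary}\label{cor:main}
Let $f\in H^\tau(\Omega)$ be invariant along some subspace of codimension $r\ge1$. On the event of Theorem \ref{th:greedy},
\[
\|f-\hat s_n\|_\infty\le C_f\,\gamma\Big(n^{-\nu/r-1/2}+\Big(\frac{\log N}N\Big)^{\nu/r}\Big),
\]
with $C_f$ independent of $n$ and $N$.
\end{corollary}

\begin{proof}
Let $P$ be the orthogonal projection whose null space is the given subspace. Then $P\in\cA$ and $h_m(P)=m^{-1/r}$. By Lemma \ref{lem:inv}, $\|f\|_P<\infty$. Take $A=P$ in Theorem \ref{th:greedy}.
\end{proof}

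For $N/\log N\ge n$ this recovers the rate \eqref{eq:old}. For $N/\log N\ge n^{1+r/(2\nu)}$ it improves that rate by the factor $n^{-1/2}$. The training points, the loss and the greedy selection use neither the subspace nor $r$.

\section{Sharpness and scope of the estimates}\label{sec:sharp}

\subsection{Lower bounds}

For finite $X\subset\Omega$, let $e(A,X)$ be the infimum, over all reconstruction maps that use only $f|_X$, of the worst uniform error over $\|f\|_A\le1$. The maps may be nonlinear and may depend on $A$. The first two parts of the next theorem use the classical bump and coupon collector arguments.

\begin{theorem}\label{th:lower}
Let $A\ne0$ and $N\ge N_0$.
\begin{enumerate}
\item[(a)] Every set $X$ of $N$ points satisfies $e(A,X)\ge c\min\{1,h_N(A)\}^\nu$.
\item[(b)] If $X_N$ consists of independent points with any common law on $\Omega$, then with probability at least $1-CN^{-1/2}\log N$,
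\[
e(A,X_N)\ge c\min\{1,h_{N/\log N}(A)\}^\nu .
\]
\item[(c)] Let $1\le r<d$. For every linear reconstruction from $N$ points there are an orthogonal projection $P$ of rank $r$ and an $f$ with $\|f\|_P\le1$ whose uniform error is at least $cN^{-\nu/d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L\ge1$ and $h=h_{C_3L}(A)$, so that $h\ge h_L(A)/C_3$. The set $\Omega$ contains a cube of fixed size aligned with the right singular vectors of $A$. A grid in this cube with spacings $2h/\sigma_j$ has at least $cD(A/h)=cC_3L$ points $y_l$. This number exceeds $L$ if $C_3$ is large. Let $\bar h=\min\{1,h\}$, and let $\theta$ be smooth and supported in the open unit ball, with $\theta(0)=1$. The functions
\[
g_l(x)=\bar h^\nu\,\theta\big(A(x-y_l)/\bar h\big)
\]
have disjoint supports and satisfy $g_l(y_l)=\bar h^\nu$. Scaling in $H^\tau(\R^d)$ gives $\|g_l\|_A\le C$. If $X$ misses the support of some $g_l$, then $\pm g_l$ have the same data, and $e(A,X)\ge c\bar h^\nu$. Taking $L=N$ proves (a).

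For (b) take $L=4N/\log N$. At least $L/2$ supports have mass at most $2/L$. Each of these is missed with probability at least $(1-\frac{\log N}{2N})^N\ge cN^{-1/2}$. These events are pairwise nonpositively correlated, since $1-p-q\le(1-p)(1-q)$. So the number of them that occur has mean at least $c\sqrt N/\log N$ and variance at most its mean. Chebyshev's inequality gives (b).

For (c), the error at a point $x$ is $\int f\,d\lambda$ for a finitely supported signed measure $\lambda$. Put $\hat\lambda(\omega)=\int e^{\ii\omega\cdot y}d\lambda(y)$. By \eqref{eq:native}, the squared norm of this functional on $\NS_P$ is
\[
\int_{\R^d}|\hat\lambda(P\omega)|^2(1+|\omega|^2)^{-\tau}d\omega
=c\int_{P\R^d}|\hat\lambda(\omega)|^2(1+|\omega|^2)^{-\nu-r/2}d\omega .
\]
In polar coordinates, its average over a uniformly random $P$ is a constant multiple of
\[
\int_{\R^d}|\hat\lambda(\omega)|^2(1+|\omega|^2)^{-\nu-r/2}|\omega|^{r-d}d\omega
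\ge\int_{\R^d}|\hat\lambda(\omega)|^2(1+|\omega|^2)^{-\tau}d\omega .
\]
The last integral is the squared norm of the functional for the identity matrix. By (a) it is at least $cN^{-2\nu/d}$ for some $x$.
\end{proof}

By (b), the uniform bound of Theorem \ref{th:interp} is sharp for every $A\in\cA$ with $h_{N/\log N}(A)\le1$. Part (c) applies to interpolation on $X_N$ with any kernel that is fixed in advance. The gain from $\nu/d$ to $\nu/r$ is therefore due to learning the first layer.

\subsection{General domains and uniform samples}\label{sub:domains}

The assumptions on $\mu$ and $\Omega$ cannot simply be dropped. Uniform samples on the cube miss a corner simplex of size $N^{-1/d}$ with probability bounded away from zero, and this simplex supports a bump of rank one. On the ball, any $N$ points miss a cap of height $cN^{-2/(d-1)}$, as observed in \cite{MUV}. This forces an error $cN^{-2\nu/(d-1)}$ for rank one, which rules out the bound of Theorem \ref{th:interp} when $d\ge4$.

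On general Lipschitz domains, even \eqref{eq:old} needs a further assumption. Consider
\[
\Omega=\{(t\cos\vartheta,t\sin\vartheta,z):1<t<2,\ 0<\vartheta<2\pi,\ |z-\vartheta|<1\}.
\]
The function $f=\vartheta$ is smooth near $\overline\Omega$ and invariant along the null space of $A=\operatorname{diag}(1,1,0)$. Its profile jumps by $2\pi$ across a slit of $A\Omega$. So every element of $\NS_A$ has uniform error at least $\pi$.

Away from the boundary, the oracle inequality holds on every domain and for uniform samples.

\begin{theorem}
Let $\Omega$ be any bounded open set and let $d\mu\ge c_0\,dy$ on $\Omega$. Then Theorem \ref{th:interp} holds with $f-s_{B,X_N}$ replaced by $\varrho\,(f-s_{B,X_N})$, where $\varrho=\min\{1,\delta\}^{dk}$.
\end{theorem}

\begin{proof}
It suffices to verify \eqref{eq:hyp}, since the proof of Theorem \ref{th:interp} then applies unchanged. Let $u$ have level $m$ and let $x\in\Omega$. Put $t=\min\{1,\delta(x)\}$ and $L=t^{-d}$, so that $\varrho(x)=L^{-k}$.

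Suppose $L\le m$. Then $D(M_l/L)\le m/L$. Indeed, if $\sigma_1(M_l)\ge L$ the first factor of $D$ is divided by $L$, and otherwise $D(M_l/L)=1$. Let $V_1,V_2$ be independent, with $V_l$ uniform on $\frac t{4k}T(M_l/L)$. These sets have volume at least $ct^dL/m=c/m$. So the points $x+iV_1+jV_2$, $(i,j)\in J$, have density at most $Cm$. They lie within distance $t/2$ of $x$, where $\varrho\ge c\varrho(x)$. Since $\varrho(x)|M_lV_l|^\nu\le L^{\nu-k}\le1$, multiplying \eqref{eq:diff} by $\varrho(x)$, squaring and averaging gives \eqref{eq:hyp} at $x$.

Suppose $L>m$. By \eqref{eq:psi1}, $\|u-p\|_\infty\le Cm^k\|\varphi\|$. Equivalence of norms on $\Pi$ then gives $|u(x)|\le C\|\varrho u\|_{L_2(\mu)}+Cm^k\|\varphi\|$. As $\varrho(x)m^k\le1$, we again obtain \eqref{eq:hyp} at $x$.
\end{proof}

\section{Conclusion and outlook}\label{sec:concl}

On a polytope, the first layer of a Mat\'ern kernel machine can be learned from the interpolation data, and the resulting error has the best order that independent samples allow for a known matrix. The bound covers all ranks and the preasymptotic range of small singular values. It also carries over to the greedy stage, which gains the factor $n^{-1/2}$.

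Several questions remain. The loss \eqref{eq:loss} is not convex, and we have not shown that a gradient method finds a $\gamma$-minimizer. Estimate \eqref{eq:apost} applies to the matrices produced by the cross validation procedure of \cite{WMP}, but we have no a priori bound on their loss. Finally, we do not know whether a suitable deterministic training set removes the logarithm from Theorem \ref{th:interp}.

\end{document}
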